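# Optimal Norm-Adaptive Regret Bounds for Online Kernel Selection under Bandit Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how the regret of online kernel selection under bandit feedback can depend on the norm of the competitor. Li and Liao replaced the $O((\|f\|^2+1)K^{1/3}T^{2/3})$ bound of OKS by $\tilde O(U\sqrt{KT})$, but their algorithm is tuned to a radius $U\ge\|f\|$. We prove that no algorithm attains this bound for all $U$ at once. For the absolute, hinge and logistic losses and $0<p\le 2$, the smallest $C$ for which regret $C(1+\|f\|)^p$ is achievable is $\tilde\Theta(K^{p/(p+2)}T^{2/(p+2)})$. Thus a bound linear in the norm must pay the old rate $K^{1/3}T^{2/3}$, whereas observing a second kernel per round gives $\tilde O((1+\|f\|)\sqrt{KT})$. For the absolute loss we find the whole trade-off: regret $\rho$ against the unit balls forces regret $\tilde\Omega(\min\{T,\rho+U^2KT/\rho\})$ against norm $U$, and a simple algorithm attains it. The lower bounds hold for arbitrary predictors that see every label and evaluate the selected kernel against every past instance. We also extend the trade-off to any number of additional observations.

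## 1 Introduction

In online kernel selection, a learner has $K$ kernels $\kappa_1,\ldots,\kappa_K$, with reproducing kernel Hilbert spaces $\mathcal H_1,\ldots,\mathcal H_K$, and predicts the labels of a sequence $\{(\mathbf x_t,y_t)\}_{t=1}^T$. The regret of its predictions $\hat y_t$ against $f\in\mathcal H_i$ is

$$
\mathrm{Reg}_T(f)=\sum_{t=1}^T\ell(\hat y_t,y_t)-L_T(f),\qquad L_T(f)=\sum_{t=1}^T\ell(f(\mathbf x_t),y_t).
$$

Usually neither the best kernel nor the norm of the best hypothesis is known. If all kernels are evaluated in every round, this costs only logarithmic factors: regret $\tilde O((1+\|f\|)\sqrt T)$ is achievable for all $f$ simultaneously [1].

Under bandit feedback, only one kernel is evaluated per round. The OKS algorithm [2] has expected regret $O((\|f\|^2+1)K^{1/3}T^{2/3})$, as clarified in [3]. With two hypotheses per round, $\tilde O((\|f\|^2+1)\sqrt{KT})$ is known for the hinge loss [4]. Li and Liao [3] designed the bandit algorithm IOKS, whose regret on balls of a given radius $U$ has leading term $O(U\sqrt{KT}\ln^{2/3}T)$. They concluded that the worst-case regret is essentially the same for one hypothesis per round and for several.

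The bound of OKS holds for every $f$, while that of IOKS concerns one radius fixed in advance. This raises the following question: can $U$ be replaced by $1+\|f\|$ in the bound of IOKS?

We show that it cannot, and we find the best replacement. Among bounds linear in $1+\|f\|$, the optimal rate is $K^{1/3}T^{2/3}$, the rate that IOKS was designed to improve. The rate $\sqrt{KT}$ requires a quadratic dependence on the norm. With a second kernel per round, the linear dependence and the rate $\sqrt{KT}$ are compatible. Hence the conclusion of [3] is right when the norm is known, and fails by a factor $(T/K)^{1/6}$ when it is not. Table 1 lists the results.

**Table 1.** Expected regret against hypotheses of norm at most $U\ge1$. Our results are shown for the absolute loss. In the last three rows, $\tilde\Theta$ refers to the best coefficient of the given power of $U$.

| Kernels per round | Guarantee | Previous results | Our results |
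|---|---|---|---|
| one | one given $U\le\sqrt{T/K}$ | $O(U\sqrt{KT}\ln^{2/3}T)$ [3] | $O(U\sqrt{KT})$ and $\tilde\Omega(U\sqrt{KT})$ |
| one | all $U$, quadratic | $O(U^2K^{1/3}T^{2/3})$ [2,3] | $U^2\cdot\tilde\Theta(\sqrt{KT})$ |
| one | all $U$, linear | – | $U\cdot\tilde\Theta(K^{1/3}T^{2/3})$ |
| two | all $U$ | $\tilde O(U^2\sqrt{KT})$, hinge loss [4] | $U\cdot\tilde\Theta(\sqrt{KT})$ |

We then apply the same methods to learners that may make $Q$ additional observations in total. For the absolute loss and every $Q$, we characterize the achievable regret bounds up to logarithmic factors. The lower bounds are the main contribution, and the upper bounds use standard tools.

## 2 Problem Setting

Throughout, $2\le K\le T$, $\kappa_i(\mathbf x,\mathbf x)\le1$ and $y_t\in[-1,1]$. The kernels and examples are fixed before the game. We write $[n]=\{1,\ldots,n\}$, and a tilde hides powers of $\ln T$.

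### 2.1 Online Kernel Selection under Bandit Feedback

A learner that could read both the instances and the formulas of the kernels could compute all $K$ losses. As is usual in lower bounds for kernel methods [5], we let it access the instances only through kernel values. To *observe* kernel $i$ in round $t$ is to receive the row $(\kappa_i(\mathbf x_t,\mathbf x_s))_{s\le t}$. Round $t$ has three steps.

1. The learner selects $I_t\in[K]$ and observes kernel $I_t$.
2. It outputs any $\hat y_t\in\mathbb R$ and receives $y_t$.
3. It may observe further kernels.

A *$Q$-learner* is a randomized learner that, on every input, makes at most $Q$ observations in step 3 in total, in expectation. Bandit feedback is the case $Q=0$.

This model contains OKS [2], and OKS++ and IOKS [3]. It is more generous than they need, since the row covers the rounds in which other kernels were selected, and neither computation nor the form of the predictor is restricted.

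For a given learner, let $R(U)$ be the supremum of $\mathbb E[\mathrm{Reg}_T(f)]$ over all inputs, all $i\in[K]$ and all $f\in\mathcal H_i$ with $\|f\|\le U$. The function $R$ is nondecreasing. Our aim is to describe which functions $R$ are possible.

### 2.2 Loss Functions

We consider the absolute loss $|u-y|$ and, for $y=\pm1$, the hinge loss $\max\{0,1-yu\}$ and the logistic loss $\ln(1+e^{-yu})$. All three are nonnegative, convex and $1$-Lipschitz in $u$. We write $\ell'$ for a subgradient in $u$.

For the first two losses, let $\mathrm{clip}$ be the projection onto $[-1,1]$ and $\ell_{\max}=2$. For the logistic loss, let it be the projection onto $[-\ln T,\ln T]$ and $\ell_{\max}=\ln(1+T)$. In each case,

$$
\ell(\mathrm{clip}(u),y)\le\min\{\ell_{\max},\ \ell(u,y)+1/T\}.\tag{1}
$$

We put $M=\ell_{\max}+1/2$.

## 3 Norm-Adaptive Regret Bounds

### 3.1 Algorithm

OKS divides each gradient by the probability $p_{t,i}$ of selecting kernel $i$, and controls the resulting variance by uniform exploration. We use implicit exploration [6] instead, with its parameter equal to the step size $\lambda$, and we add $1/2$ to every loss. The added constant is underestimated for rarely selected kernels, by an amount that covers the variance of their gradients. Kernels are selected with the Tsallis regularizer [7,8].

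**Algorithm 1 (OKS-IX).** Given $\lambda>0$, set $\eta=\sqrt{2/T}/M$ and $f_{1,i}=0$ for all $i$. In round $t$:

1. Let $\mathbf p_t$ minimize $\langle\mathbf p,\sum_{s<t}\tilde{\mathbf c}_s\rangle-\frac2\eta\sum_i\sqrt{p_i}$ over the probability simplex.
2. Draw $I_t\sim\mathbf p_t$, output $\mathrm{clip}(f_{t,I_t}(\mathbf x_t))$ and receive $y_t$.
3. With $c_{t,i}=\ell(\mathrm{clip}(f_{t,i}(\mathbf x_t)),y_t)$, set
$$
w_{t,i}=\frac{\mathbb I_{I_t=i}}{p_{t,i}+\lambda},\qquad \tilde c_{t,i}=w_{t,i}\Big(c_{t,i}+\frac12\Big).
$$
4. Set $f_{t+1,i}=f_{t,i}-\lambda w_{t,i}\,\ell'(f_{t,i}(\mathbf x_t),y_t)\,\kappa_i(\mathbf x_t,\cdot)$.

Since $w_{t,i}=0$ for $i\ne I_t$, only one hypothesis is evaluated per round.

### 3.2 Regret Bound

**Theorem 1.** *For each of the three losses, every $i\in[K]$ and every $f\in\mathcal H_i$, OKS-IX satisfies*

$$
\mathbb E[\mathrm{Reg}_T(f)]\le\frac{\|f\|^2}{2\lambda}+M\lambda KT+M\sqrt{8KT}+1 .
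$$

The regret is also at most $\ell_{\max}T$. For any $\rho\ge\sqrt{KT}$, the choice $\lambda=\rho/(KT)$ therefore gives

$$
R(U)=O\Big(M\min\Big\{T,\ \rho+\frac{U^2KT}{\rho}\Big\}\Big)\quad\text{for all }U.\tag{2}
$$

For the absolute and hinge losses, $M$ is a constant. If $U\ge1$ is given, then $\rho=U\sqrt{KT}$ yields $O(U\sqrt{KT})$, without the logarithmic factor of IOKS. If it is not given, then $\rho=\sqrt{KT}$ yields $O((1+\|f\|^2)\sqrt{KT})$, which improves the bound of OKS for every $f$.

More generally, for $0<p\le2$ let

$$
C_p=K^{\frac p{p+2}}T^{\frac2{p+2}} .
$$

We have $\min\{T,U^2KT/C_p\}\le T(U^2K/C_p)^{p/2}=U^pC_p$. Hence $\rho=C_p$ gives $R(U)=O(MC_p(1+U)^p)$ for all $U$.

## 4 Lower Bounds

### 4.1 Lower Bound for the Absolute Loss

**Theorem 2.** *There is a universal constant $c>0$ with the following property. Let $\ell$ be the absolute loss and $\rho>0$. Every $Q$-learner with $R(1)\le\rho$ satisfies, for all $U\ge1$,*

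$$
R(U)\ge\frac c{\ln^4T}\min\Big\{T,\ \frac{U^2KT}{\rho\ln^4T},\ UT\sqrt{\frac KQ}\Big\}.
$$

*The last term is omitted if $Q=0$.*

Let $Q=0$. Since $R(U)\ge R(1)$, every learner is dominated, up to logarithmic factors and for all $U\ge1$, by OKS-IX with a suitable $\lambda$.

We may also take $\rho=R(U)$, which gives $R(U)=\Omega(\min\{T,U\sqrt{KT}\}/\ln^4T)$. So the bound of IOKS is nearly optimal in $U$, $K$ and $T$ jointly. This does not follow by rescaling a $K$-armed bandit, because the labels stay in $[-1,1]$ as $U$ grows.

### 4.2 Lower Bound for All Three Losses

**Theorem 3.** *There is a universal constant $c>0$ with the following property. Let $\ell$ be the absolute, hinge or logistic loss, let $0<p\le2$ and let $C\ge1$. If a learner under bandit feedback satisfies $R(U)\le C(1+U)^p$ for all $U$, then*

$$
C\ge\frac{c}{\ln^{16}T}\,K^{\frac p{p+2}}T^{\frac2{p+2}} .
$$

This matches Section 3.2 for every $p$. For $p=1$ the rate is $K^{1/3}T^{2/3}$, and the exponent $2/3$ already occurs with two kernels.

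The logistic loss is smooth in the sense of [3], so the theorem also limits improvements of OKS++. The bound of OKS++ is $O(U^{2/3}K^{1/3}T^{2/3})$ in the worst case. By the case $p=2/3$, a version valid for all $U$ must have the rate $K^{1/4}T^{3/4}$.

### 4.3 Idea of the Construction

Kernel 1 contains a good hypothesis of small norm. The other kernels are worse by $\Delta$ per round, except that one of them may be better by $\Delta$, through a hypothesis of norm $U$. For the absolute loss, recognizing that kernel takes about $U^2/\Delta^2$ observations of it. The learner must either spend about $KU^2/\Delta$ on exploration or risk regret $\Delta T$.

There are two difficulties. First, a row relates the current instance to all past labels. For a block-diagonal kernel, one observation is enough to predict as if the kernel had been selected in every round. We prevent this by *masking*: the useful part of a label can be decoded only with the help of many random signs, which are stored at random coordinates of the feature vector. Later rows reveal too few of these signs, so unobserved rounds carry almost no information.

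Second, testing whether a linear class predicts well can be much easier than learning it [9]. We therefore choose the good and bad kernels so that their parameters have the same low-order moments.

**Remark 1.** The hard kernels are fixed linear kernels on $K$ groups of coordinates, and each group has unit norm. We may replace them by Gaussian kernels of width $1$ on the same groups. The rows then carry the same information, and the norm of a linear function grows by a factor of at most $\sqrt e$. Only the constants in Theorems 2 and 3 change.

## 5 Application to Online Kernel Selection with Additional Observations

### 5.1 Algorithm

Let $0<Q\le KT$, $\gamma=Q/(KT)$ and $\Gamma=\min\{K,1/\gamma\}$. Given $\lambda>0$, define the set of step sizes

$$
\Lambda=\{\lambda\}\cup\big\{2^j\sqrt{\gamma/T}:\ j=0,\ldots,\lceil\log_2T\rceil\big\}.
$$

**Algorithm 2.** Keep a hypothesis $f_{t,i,\nu}\in\mathcal H_i$, initially $0$, for each $(i,\nu)\in[K]\times\Lambda$. Set $\eta=\sqrt{2\ln(K|\Lambda|)/(\Gamma T)}/M$. In round $t$:

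1. Let $q_{t,i,\nu}\propto\exp(-\eta\sum_{s<t}\tilde c_{s,i,\nu})$ and $p_{t,i}=\sum_\nu q_{t,i,\nu}$.
2. Draw $(I_t,\nu_t)\sim\mathbf q_t$, output $\mathrm{clip}(f_{t,I_t,\nu_t}(\mathbf x_t))$ and receive $y_t$.
3. Independently draw a set $J_t\subseteq[K]$ that contains each index with probability $\gamma$, and observe its kernels.
4. Set $o_{t,i}=p_{t,i}+\gamma(1-p_{t,i})$ and $w_{t,i}=\mathbb I_{i\in J_t\cup\{I_t\}}/(o_{t,i}+\lambda)$.
5. With these weights, define $\tilde c_{t,i,\nu}$ and update $f_{t,i,\nu}$ as in Algorithm 1, using the step size $\nu$.

For $Q=T$, the set $J_t$ can be one uniformly random index. Then at most two kernels are observed per round.

### 5.2 Regret Bound

**Theorem 4.** *For each of the three losses and all $1\le U\le T$, Algorithm 2 is a $Q$-learner with*

$$
R(U)\le\min\Big\{\frac{U^2}{2\lambda},\ 2UT\sqrt{\frac KQ}\Big\}+M\lambda\Gamma T+M\sqrt{2\Gamma T\ln(K|\Lambda|)}+1 .
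$$

For $Q=T$ and $\lambda=1/\sqrt{KT}$, the regret is $\tilde O((1+\|f\|)\sqrt{KT})$ for all $f$. Together with Theorem 3, this separates one kernel per round from two for all three losses.

For the absolute loss, Theorem 2 forces $R(1)=\tilde\Omega(\sqrt{\Gamma T})$. Theorems 2 and 4, with $\lambda=\rho/(KT)$, then show that the Pareto optimal regret bounds on $U\ge1$ are, up to logarithmic factors,

$$
R(U)=\rho+\min\Big\{T,\ \frac{U^2KT}\rho,\ UT\sqrt{\frac KQ}\Big\},
$$

for suitable $\rho\in[\sqrt{\Gamma T},T]$. Every bound of this form is achievable. In particular, taking $U=(T/K)^{1/3}$ in Theorem 2 shows that the best coefficient of $1+\|f\|$ is

$$
\tilde\Theta\Big(\min\Big\{K^{1/3}T^{2/3},\ T\sqrt{K/Q}\Big\}\Big).
$$

The first $K^{1/3}T^{2/3}$ additional observations bring no polynomial gain, and reaching $\sqrt{KT}$ takes $\tilde\Omega(T)$ of them.

### 5.3 Comparison With Previous Results

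The standard lower bounds for bandits [10] and for prediction with $N$ observed experts [11] are $\Omega(\sqrt{KT})$ and $\Omega(\sqrt{KT/N})$. They involve no norm. Li et al. [12] treat hypothesis spaces with different given radii, using at least two hypotheses per round.

The closest results are the trade-offs for model selection in bandits. Lattimore [13] found the Pareto frontier for $K$-armed bandits. Marinov and Zimmert [14] obtained a frontier of the same form as (2) for contextual bandits, with the logarithm of the size of a policy class in place of $U^2$. Related limits are proved in [15,16], and upper bounds of this form are familiar from the corralling of bandit algorithms [17]. Our final comparison of two environments follows these works.

Their lower bounds do not imply ours. There the learner receives only the reward of its action. Here every label is revealed, a kernel can be applied afterwards to rounds in which it was not selected, and the competitors form Hilbert balls.

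Our construction uses two ideas from other areas. Priors with matching moments come from the estimation of nonsmooth functionals [18,19]. Masking is a form of bounded indistinguishability [20], and for binary labels we use a variant of Špalek's dual polynomial for OR [21].

## 6 Conclusion

We have found the price of an unknown norm in online kernel selection under bandit feedback. For the absolute loss and a given radius, the bound of IOKS can be improved only by logarithmic factors. It cannot hold for all radii at once: a linear dependence on the norm costs the rate $K^{1/3}T^{2/3}$, and the rate $\sqrt{KT}$ costs a quadratic dependence. One more observed kernel per round removes this trade-off.

We have not optimized the logarithmic factors. For the hinge and logistic losses we have determined the best bounds of the form $C(1+\|f\|)^p$, but not the whole frontier. The construction does not cover the square loss.

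## A Proof of Theorem 1

Fix $i\in[K]$ and $f\in\mathcal H_i$. We write $\mathbb E[\mathrm{Reg}_T(f)]=\Xi_1+\Xi_2+\Xi_3$, where

$$
\Xi_1=\mathbb E\sum_t\Big[\langle\mathbf p_t,\mathbf c_t\rangle+\tfrac12-\langle\mathbf p_t,\tilde{\mathbf c}_t\rangle\Big],\qquad
\Xi_2=\mathbb E\sum_t\big[\langle\mathbf p_t,\tilde{\mathbf c}_t\rangle-\tilde c_{t,i}\big],
$$

$$
\Xi_3=\mathbb E\sum_t\tilde c_{t,i}-\frac T2-L_T(f).
$$

Let $\mathbb E_t$ denote expectation given the earlier rounds, and let $z_{t,j}=p_{t,j}/(p_{t,j}+\lambda)$. Then $\mathbb E_tw_{t,j}=z_{t,j}$ and $\lambda\mathbb E_tw_{t,j}^2=z_{t,j}(1-z_{t,j})$.

### A.1 Analyzing $\Xi_1$

The conditional expectation of the $t$-th term is $\sum_jp_{t,j}(1-z_{t,j})(c_{t,j}+\frac12)$. Since $p_{t,j}(1-z_{t,j})\le\lambda$, we get $\Xi_1\le M\lambda KT$.

### A.2 Analyzing $\Xi_2$

For any nonnegative vectors $\tilde{\mathbf c}_t$, the standard analysis of the Tsallis regularizer [7,8] gives

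$$
\sum_t\big[\langle\mathbf p_t,\tilde{\mathbf c}_t\rangle-\tilde c_{t,i}\big]\le\frac{2\sqrt K}\eta+\eta\sum_t\sum_jp_{t,j}^{3/2}\tilde c_{t,j}^2 .
$$

The inner sum has conditional expectation at most $M^2\sum_j\sqrt{p_{t,j}}\le M^2\sqrt K$. The choice of $\eta$ yields $\Xi_2\le M\sqrt{8KT}$.

### A.3 Analyzing $\Xi_3$

Expanding $\|f_{t+1,i}-f\|^2$, using convexity and summing over $t$, we obtain

$$
\sum_tw_{t,i}\big[\ell(f_{t,i}(\mathbf x_t),y_t)-\ell(f(\mathbf x_t),y_t)\big]\le\frac{\|f\|^2}{2\lambda}+\frac\lambda2\sum_tw_{t,i}^2 .\tag{3}
$$

By (1), (3), $\ell\ge0$ and $z_{t,i}\le1$,

$$
\mathbb E\sum_t\tilde c_{t,i}\le L_T(f)+1+\frac{\|f\|^2}{2\lambda}+\frac12\,\mathbb E\sum_t\big[z_{t,i}+z_{t,i}(1-z_{t,i})\big].
$$

Since $2z-z^2\le1$, we have $\Xi_3\le\|f\|^2/(2\lambda)+1$. Adding the three bounds proves the theorem. ∎

## B A Family of Hard Inputs

Let $k$ be the smallest integer with $k\equiv1\pmod4$ and $2^k\ge40T$, so that $k=\Theta(\ln T)$. On $[-1,1]$ define

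$$
g_1(b)=|b|,\qquad g_2(b)=\tfrac12\big[(1+b)\ln(1+b)+(1-b)\ln(1-b)\big].
$$

**Definition 1.** Let $r\ge k$, $A,\alpha>0$, $\tau\ge0$ and $g\in\{g_1,g_2\}$. A *masked family* is a family $(D_b)_{b\in[-1,1]}$ of finitely supported distributions of $(\xi,\sigma,y)\in\{\pm1\}^r\times\{\pm1\}\times[-1,1]$ with the following properties.

- **(M1)** $D_b$ is affine in $b$, and the law of $y$ does not depend on $b$.
- **(M2)** For every $O\subseteq[r]$ with $|O|\le k$, the laws of $(\xi_O,\sigma,y)$ under $D_b$ and $D_0$ are within total variation distance $2^{-k}$.
- **(M3)** For some $c_0$ independent of $b$, every function of $(\xi,\sigma)$ has expected loss at least $c_0-\alpha g(b)$ under $D_b$. For some $\beta(b)\in[-A,A]$, the prediction $A\sum_l\xi_l+\beta(b)\sigma$ has expected loss at most $c_0-\alpha g(b)+\tau$.

We turn a masked family into a lower bound here, and construct such families in Appendices C and D.

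### B.1 Two Sets of Phases

Let $\Theta_+=\{\pi j/k:j\in[2k]\}$ and $\Theta_-=\Theta_++\pi/(2k)$. Each consists of $2k$ equally spaced points of the circle. So a trigonometric polynomial of degree less than $2k$ has the same average on both. Let $G_\pm$ be the average of $g(\cos\theta)$ over $\Theta_\pm$.

**Lemma 1.** *$G_+-G_-\ge1/(2k^2)$ for $g=g_1$, and $G_+-G_-\ge1/(2k^3)$ for $g=g_2$.*

*Proof.* We have $g(\cos\theta)=a_0+\sum_{n\ge1}a_n\cos2n\theta$, where

$$
a_n=\frac{4(-1)^{n+1}}{\pi(4n^2-1)}\ \text{ for }g_1,\qquad a_n=\frac1{n(4n^2-1)}\ \text{ for }g_2 .
$$

The second series follows from $g_2'(\cos\theta)=2\sum_{n\text{ odd}}n^{-1}\cos n\theta$, on multiplying by $-\sin\theta$ and integrating.

The average of $\cos2n\theta$ over $\Theta_\pm$ is $(\pm1)^{n/k}$ if $k$ divides $n$, and is $0$ otherwise. Hence $G_+-G_-=2\sum_{j\text{ odd}}a_{jk}$. Since $k$ is odd, all terms are positive, and the first one gives the claim. ∎

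### B.2 The Environments

Fix a masked family and an integer $1\le m\le T/2$. Put

$$
d=2rm,\qquad \Delta=\frac{\alpha(G_+-G_-)}2,\qquad U_0=A(r+1),\qquad U_1=U_0\sqrt{d}.
$$

By continuity there is $\bar b$ with $g(\bar b)=(G_++G_-)/2$. Let $B=c_0-\alpha g(\bar b)$.

Each kernel $i\ge2$ has phases $\theta^i_1,\ldots,\theta^i_m$, all drawn independently before the game. In environment $0$, all phases are uniform on $\Theta_-$. In environment $i\ge2$, the phases of kernel $i$ are instead uniform on $\Theta_+$. We write $\mathbb P_0,\mathbb P_i$ for the resulting laws.

Given the phases, the rounds are i.i.d. In each round we first draw $y$ from the common label law. Then we draw one unit vector $\phi_i$ for each kernel, independently given $y$.

- For $i=1$, draw $(\xi,\sigma)\sim D_{\bar b}(\cdot\mid y)$ and set $\phi_1=(\xi,\sigma)/\sqrt{r+1}$.
- For $i\ge2$, draw a uniform *address* $(u_1,\ldots,u_r,v,j)\in[d]^r\times[m]\times[2k]$. Let $b=\cos(\theta_v^i+\pi j/k)$, draw $(\xi,\sigma)\sim D_b(\cdot\mid y)$, and set
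$$
\phi_i=\frac1{\sqrt{r+1}}\Big(\sum_{l=1}^r\xi_l\,e_{l,u_l}+\sigma\,e'_{v,j}\Big).
$$

Here the vectors $e_{l,u}$ and $e'_{v,j}$ are orthonormal. The instance is $\mathbf x=(\phi_1,\ldots,\phi_K)$, and $\kappa_i$ is the inner product of the $i$-th components.

By (M1), given the address, $(\xi,\sigma,y)$ has law $D_b$. As $j$ varies, $\theta_v^i+\pi j/k$ runs through the whole set $\Theta_\pm$ containing $\theta_v^i$, modulo $2\pi$. So, for every value of the phases, (M3) shows that every function of $\phi_i$ has expected loss at least

$$
\begin{cases}B&\text{if }i=1,\\ B+\Delta&\text{if kernel }i\text{ has phases in }\Theta_-,\\ B-\Delta&\text{if kernel }i\text{ has phases in }\Theta_+.\end{cases}\tag{4}
$$

These values are attained up to $\tau$ by linear functions. For $i\ge2$, put weight $A\sqrt{r+1}$ on every $e_{l,u}$, and weight $\beta(b)\sqrt{r+1}$ on $e'_{v,j}$, with $b$ as above. There are $rd+2km\le(r+1)d$ coordinates, so the norm is at most $U_1$. For $i=1$ there are $r+1$ coordinates, and the norm is at most $U_0$.

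### B.3 Indistinguishability

Let $N_i$ be the number of rounds in which kernel $i$ is observed, in step 1 or step 3.

**Lemma 2.** *For every learner and every $i\ge2$, $\ |\mathbb P_0(N_i\le m)-\mathbb P_i(N_i\le m)|\le1/8$.*

*Proof.* Fix the learner's randomness and the phases of the other kernels. Stop the game if the learner asks to observe kernel $i$ in an $(m+1)$-st round. We compare the probabilities that the game is not stopped.

*Step 1: drawing the observed addresses in advance.* The decision to observe kernel $i$ in round $t$ depends only on earlier rounds, on $y_t$, and on the other kernels' vectors in round $t$. Given $y_t$ and the phases, these are independent of the data of kernel $i$ in round $t$. We may therefore generate those data after the decision.

Draw a list of $m$ independent uniform addresses before the game. Use its $n$-th entry in the $n$-th observed round, and a fresh address in each unobserved round. This does not change the law of the game.

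Call a pair $(l,u)$ *open* if some entry of the list has $u_l=u$. For the address used in a round, let $O=\{l:(l,u_l)\text{ is open}\}$. The *record* of the round consists of $y$, the other kernels' vectors, and the address, $\sigma$ and $\xi_O$ of kernel $i$. In an observed round, $O=[r]$.

An observed vector involves $e_{l,u}$ only for open pairs $(l,u)$. Hence the records determine every row that the learner receives, and therefore all of its decisions.

*Step 2: erasing the unobserved rounds.* Define a modified game in which, in unobserved rounds, $(\xi,\sigma)$ is drawn from $D_0(\cdot\mid y)$ instead of $D_b(\cdot\mid y)$. Condition on the list and the phases. For a fresh address, the events $l\in O$ are independent and have probability at most $m/d=1/(2r)$. Thus

$$
\mathbb P(|O|>k)\le\binom r{k+1}(2r)^{-k-1}\le2^{-k}.
$$

Couple the two games with the same labels, addresses and vectors of the other kernels. While the records agree, the learner makes the same decision about observing kernel $i$. In observed rounds use the same signs. In unobserved rounds couple $(\xi_O,\sigma)$ optimally, given $y$ and the address.

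The law of $y$ is the same under $D_b$ and $D_0$. So the average over $y$ of the conditional total variation distance equals the distance between the laws of $(\xi_O,\sigma,y)$. By (M2), a first disagreement occurs in a given round with probability at most $2\cdot2^{-k}$. In either environment, the modification therefore changes the probability of not stopping by at most $2T2^{-k}$.

*Step 3: matching moments.* In the modified game, given the list, the probability of a sequence of records depends on the phases of kernel $i$ only through the factors $D_b(\xi,\sigma\mid y)$ of the observed rounds. By (M1), each factor is affine in $b=\cos(\theta_v^i+\pi j/k)$.

Suppose that every $v\in[m]$ occurs fewer than $2k$ times in the list. Then this probability is a trigonometric polynomial of degree less than $2k$ in each $\theta_v^i$. Its averages over $\Theta_+^m$ and $\Theta_-^m$ coincide. The supposition fails with probability at most $m\binom m{2k}m^{-2k}\le m/(2k)!\le T2^{-k}$.

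Altogether, the two probabilities differ by at most $5T2^{-k}\le1/8$. ∎

### B.4 The Regret

**Lemma 3.** *Let $1\le m\le T/2$ and $Q\le Km/16$. Every $Q$-learner satisfies*

$$
R(U_0)+\tau T\ge\frac{\Delta Km}{16}\qquad\text{or}\qquad R(U_1)+\tau T\ge\frac{\Delta T}4 .
$$

*Proof.* Given the phases, the earlier rounds and the learner's randomness, $I_t$ is determined and $\hat y_t$ is a function of the current vector $\phi_{I_t}$. So (4) bounds the learner's conditional expected loss from below.

Let $S_i\le N_i$ be the number of rounds with $I_t=i$. The function $R$ bounds the expected regret on every fixed input, and hence also on average over an environment. In environment $0$, comparison with the linear function of kernel 1 gives

$$
R(U_0)+\tau T\ge\Delta\sum_{i\ge2}\mathbb E_0S_i .
$$

Suppose that the first alternative fails. Then

$$
\sum_{i\ge2}\mathbb E_0N_i\le\frac{Km}{16}+Q\le\frac{Km}8\le\frac{(K-1)m}4 .
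$$

Some $i\ge2$ has $\mathbb E_0N_i\le m/4$, and so $\mathbb P_0(N_i\le m)\ge3/4$. By Lemma 2, $\mathbb P_i(N_i\le m)\ge5/8$.

In environment $i$, we compare with the linear function of kernel $i$. By (4),

$$
R(U_1)+\tau T\ge\Delta\,\mathbb E_i[T-S_i]\ge\Delta\cdot\frac58\cdot\frac T2\ge\frac{\Delta T}4 .\qquad∎
$$

## C Proof of Theorem 2

### C.1 A Masked Family for the Absolute Loss

**Lemma 4.** *For every $0<A\le1/(3k)$, the absolute loss has a masked family with $r=2k$, $g=g_1$, $\tau=0$ and $\alpha\ge A/\sqrt{2k}$.*

*Proof.* Let $\xi$ and $\sigma$ be uniform and independent. Given them, draw $\varepsilon\in\{\pm1\}^k$ with probability $2^{-k}(1+b\sigma\chi)$, where $\chi=\prod_j\varepsilon_j$. Set

$$
Z=\sum_{j=1}^k\varepsilon_j,\qquad y=A\Big(\sum_{l=1}^{2k}\xi_l+Z\Big)\in[-1,1].
$$

*(M1).* The law is affine in $b$, and averaging over $\sigma$ removes $b$.

*(M2).* The law of $(\xi_O,\sigma)$ does not depend on $b$. Given these variables, $y/A-\sum_{l\in O}\xi_l$ has the generating function

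$$
\Big(\frac{x+x^{-1}}2\Big)^{2k-|O|}\Big[\Big(\frac{x+x^{-1}}2\Big)^k+b\sigma\Big(\frac{x-x^{-1}}2\Big)^k\Big].
$$

The part depending on $b$ is

$$
b\sigma\,4^{-k}(x^2-x^{-2})^k\Big(\frac{x+x^{-1}}2\Big)^{k-|O|}.
$$

The absolute values of its coefficients sum to at most $4^{-k}2^k=2^{-k}$.

*(M3).* Write $k=2n+1$, where $n$ is even, and let $\mu=4^{-n}\binom{2n}n\ge1/\sqrt{2k}$. For uniform $\varepsilon$, symmetry gives $\mathbb E[|Z|\chi]=0$. Averaging over $\varepsilon_k$ first gives $\mathbb E[\mathrm{sign}(Z)\chi]=\mu$, since only the event $\sum_{j<k}\varepsilon_j=0$ contributes.

As $|Z|\ge1$, we have $|Z-u|=|Z|-u\,\mathrm{sign}(Z)$ for $|u|\le1$. Hence, under the law with parameter $b$,

$$
\mathbb E\big[|Z-u|\ \big|\ \xi,\sigma\big]=c_1-ub\sigma\mu\qquad(|u|\le1),
$$

where $c_1$ depends only on $k$.

We check that the minimum over all real $u$ is attained in $[-1,1]$. On the event $Z=1$ we have $\chi=1$, and this event has uniform probability at least $\mu/2$. Therefore

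$$
\mathbb P(Z>1\mid\xi,\sigma)\le\frac{1+b\sigma\mu}2-\frac{(1+b\sigma)\mu}2\le\frac12 .
$$

By symmetry the same bound holds for $Z<-1$, so $Z$ has a conditional median in $[-1,1]$.

The smallest expected loss is thus $Ac_1-A\mu|b|$. It is attained by $A\sum_l\xi_l+A\,\mathrm{sign}(b)\sigma$. This proves (M3) with $\alpha=A\mu$. ∎

### C.2 The Final Bound

Put

$$
\epsilon=\frac1{36k^4},\qquad x=\frac{16\rho}{\epsilon K},\qquad m_0=\max\Big\{U^2,\frac{x^2}{U^2},\frac{16Q}K\Big\},\qquad m=\lfloor m_0\rfloor+1\le2m_0 .
$$

It suffices to show that

$$
R(U)\ge\frac{\epsilon TU}{4\sqrt{2m_0}},\tag{5}
$$

because $U/\sqrt{m_0}=\min\{1,\ \epsilon U^2K/(16\rho),\ \frac U4\sqrt{K/Q}\}$.

*Case $m\le T/2$.* Apply Lemma 4 with $A=U/(6k^{3/2}\sqrt m)$. Since $m>U^2$, we have $A\le1/(3k)$. Moreover,

$$
U_0\le3kA\le1,\qquad U_1\le3kA\sqrt{4km}=U .
$$

By Lemma 1,

$$
\Delta\ge\frac{A}{4k^2\sqrt{2k}}\ge\frac{\epsilon U}{\sqrt m}.
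$$

Hence $\Delta Km/16\ge\epsilon KU\sqrt m/16>\epsilon Kx/16=\rho$, and the first alternative of Lemma 3 is impossible. The second gives (5).

*Case $m>T/2$.* Now $m_0\ge\max\{U^2,T/4\}$, so the right side of (5) is at most $\min\{T,U\sqrt T\}$. Let every kernel make the $T$ instances orthonormal, and let the labels be independent and uniform on $\pm\min\{1,U/\sqrt T\}$. A hypothesis of norm at most $U$ has zero loss, while every learner has expected loss at least $\min\{T,U\sqrt T\}$. This gives (5). ∎

## D Proof of Theorem 3

### D.1 A Masked Family for Binary Labels

**Lemma 5.** *The hinge loss, with $g=g_1$, and the logistic loss, with $g=g_2$, have masked families with $r=8(k+1)^3$, $A=k$, $\tau\le1/T$ and $\alpha\ge1/\sqrt{2r}$.*

*Proof.* Let $h=k+1$ and $n=4h^3=r/2$. Let $\xi$ be uniform, $S=\frac12\sum_l\xi_l$ and $\pi_s=\mathbb P(S=s)$. Set $y=\mathrm{sign}(S)$, with a fair coin if $S=0$. Define

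$$
\psi(j^2)=(-1)^j\,\frac{\binom{2h}{h+j}}{\binom{2h}h}\cdot\frac{\pi_0}{\pi_{j^2}}\qquad(j=0,\ldots,h),
$$

and $\psi=0$ elsewhere. Then $\psi(0)=1$. Also $|\psi|\le1$, because

$$
\frac{\binom{2h}{h+j}}{\binom{2h}h}=\prod_{i=1}^j\Big(1-\frac{2i-1}{h+i}\Big)\le e^{-j^2/(2h)}\le e^{-2j^4/n}\le\prod_{i=1}^{j^2}\Big(1-\frac{2i-1}{n+i}\Big)=\frac{\pi_{j^2}}{\pi_0}.
$$

The last inequality uses $1-z\ge e^{-2z}$ on $[0,1/2]$. We can therefore draw $\sigma\in\{\pm1\}$ with

$$
\mathbb E[\sigma\mid\xi,y]=b\,y\,\psi(|S|).
$$

*(M1)* is immediate.

*(M2).* Fix $|O|\le k$ and a sign pattern $\zeta$. The probability $P(s)=\mathbb P(\xi_O=\zeta\mid S=s)$ is a polynomial in $s$ of degree at most $k$. The coefficient of $b$ in the probability of $(\xi_O,\sigma,y)=(\zeta,\sigma_0,1)$ is

$$
\frac{\sigma_0}2\Big[\frac{\pi_0}2P(0)+\sum_{j=1}^h\pi_{j^2}\psi(j^2)P(j^2)\Big]
=\frac{\sigma_0\pi_0}{4\binom{2h}h}\sum_{j=-h}^h(-1)^j\binom{2h}{h+j}P(j^2).
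$$

The last sum is, up to sign, a finite difference of order $2h$ of a polynomial in $j$ of degree at most $2k<2h$. So it vanishes. The case $y=-1$ is the same with $P(-s)$. Thus the law of $(\xi_O,\sigma,y)$ does not depend on $b$.

*(M3).* If $S\ne0$, the label is determined by $\xi$. If $S=0$, then $\mathbb E[y\mid\xi,\sigma]=b\sigma$. The infimum of the expected loss is therefore $\pi_0(1-g_1(b))$ for the hinge loss and $\pi_0(\ln2-g_2(b))$ for the logistic loss. We take $\alpha=\pi_0\ge1/(2\sqrt n)=1/\sqrt{2r}$.

For $|\beta|\le k$, the prediction $k\sum_l\xi_l+\beta\sigma$ has margin at least $k$ whenever $S\ne0$. For the hinge loss, $\beta=\mathrm{sign}(b)$ is then optimal. For the logistic loss, let $\beta$ be the projection of $\ln\frac{1+b}{1-b}$ onto $[-k,k]$. The excess loss is at most $\ln(1+e^{-k})\le1/T$, both when $S=0$ and when $S\ne0$. ∎

### D.2 The Final Bound

Use Lemma 5 for the hinge and logistic losses, and Lemma 4 with $A=1/(3k)$ for the absolute loss. In each case, Lemma 1 and the definitions give

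$$
\Delta=\Omega(k^{-9/2}),\qquad 1+U_0=O(k^{11/2}),\qquad 1+U_1=O(k^{11/2}\sqrt m),\qquad \tau T\le1\le C .
$$

Take $m=\lfloor(T/K)^{2/(p+2)}\rfloor$. Then $1\le m\le T/2$, $Km\ge C_p/2$ and $Tm^{-p/2}\ge C_p$. Since $p\le2$, Lemma 3 with $Q=0$ gives

$$
C\cdot O(k^{11})\ge\frac{\Delta Km}{16}\qquad\text{or}\qquad C\cdot O(k^{11})\,m^{p/2}\ge\frac{\Delta T}4 .
$$

In both cases $C=\Omega(k^{-31/2}C_p)$, which proves the theorem. ∎

## E Proof of Theorem 4

The expected number of additional observations is at most $\gamma KT=Q$. Kernel $i$ is observed with conditional probability $o_{t,i}\ge\max\{p_{t,i},\gamma\}$, so

$$
\sum_i\frac{p_{t,i}}{o_{t,i}}\le\Gamma .\tag{6}
$$

Fix $f\in\mathcal H_i$ with $\|f\|\le U$, and fix $\nu\in\Lambda$. We use the decomposition of Appendix A, with the pair $(i,\nu)$ in place of $i$, with $\mathbf q_t$ in place of $\mathbf p_t$, and with $z_{t,j}=o_{t,j}/(o_{t,j}+\lambda)$.

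Since $1-z_{t,j}\le\lambda/o_{t,j}$, inequality (6) gives $\Xi_1\le M\lambda\Gamma T$.

The standard bound for exponential weights with nonnegative losses, together with $\mathbb E_tw_{t,j}^2\le1/o_{t,j}$ and (6), gives

$$
\Xi_2\le\frac{\ln(K|\Lambda|)}\eta+\frac\eta2\,\mathbb E\sum_t\sum_{j,\nu'}q_{t,j,\nu'}\,\tilde c_{t,j,\nu'}^2\le\frac{\ln(K|\Lambda|)}\eta+\frac{\eta M^2\Gamma T}2=M\sqrt{2\Gamma T\ln(K|\Lambda|)} .
$$

For $\nu=\lambda$, Appendix A.3 gives $\Xi_3\le U^2/(2\lambda)+1$. For any $\nu$, inequality (3) with step size $\nu$ and the bound $\mathbb E_tw_{t,i}^2\le1/\gamma$ give

$$
\Xi_3\le\frac{U^2}{2\nu}+\frac{\nu T}{2\gamma}+1 .
$$

Choose $\nu=2^j\sqrt{\gamma/T}$ with $U\le2^j<2U$. Then $\Xi_3\le2U\sqrt{T/\gamma}+1=2UT\sqrt{K/Q}+1$. Taking the better of the two choices of $\nu$ proves the theorem. ∎
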